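# Contraction-Based Tubes for Plants Without a Contraction Metric: A Cube-Root Law for Unstable Uncontrollable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based model predictive control with robust control contraction metrics verifies contraction for a learned predictor. The predictor is tied to the plant only by an error set of radius ε. This paper asks whether the plant itself must have a contraction metric. It need not, but an unstable uncontrollable mode has a price. Consider a $C^3$ plant that satisfies two standard rank conditions at an equilibrium inside the constraint set. If its linearization has an uncontrollable eigenvalue outside the unit disk, we prove that for small ε the certified ultimate bound is at least $c\,\varepsilon^{1/3}$, for every predictor, metric and gain. The same holds for the eigenvalue one, provided that the error set exceeds the actual error by a factor depending on the dimensions. The exponent is attained by reprojected bilinear realizations of cubic plants. The construction uses a constant gain for the eigenvalue one, and an input-dependent gain in the unstable case. We also give a quadratic plant that has tubes of radius $O(\varepsilon^{1/2})$, although its contraction-based ultimate bounds stay away from zero.

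## I. Introduction

Control contraction metrics (CCM) [2] and their robust versions (RCCM) provide tubes for nonlinear model predictive control (MPC) [3]. Higuchi and Sato [1] recently applied this approach to unknown plants. They reproject a bilinear Koopman realization onto the state space, enclose its one-step error in a set, and assume that the resulting model has a discrete-time RCCM. This yields constraint satisfaction and an ultimate bound for the true state. Related designs use proportional error bounds [4] or metrics on the lifted space [5].

In this scheme, the contraction condition concerns the Jacobians of the predictor, whereas the error set constrains only its values. An accurate predictor can therefore have a metric when the plant has none, and some learning methods impose a metric during identification [6]. It is natural to ask which plants can be certified in this way, and how thin their tubes can be.

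We have not found this question in the literature. Results that transfer a certificate from a surrogate to the plant use information on Jacobian errors [7], [8]. Necessary conditions for tracking [9] and the topological obstructions to stabilization [10], [11] concern the exact dynamics. The closest quantitative result is from shadowing theory, for systems without inputs. Tikhomirov [12] proved that a $C^2$ diffeomorphism with Hölder shadowing of exponent greater than $1/2$ is structurally stable, and noted that exponent $1/3$ does not suffice.

The exponent $1/2$ comes from comparing ε with the quadratic terms of the dynamics. With inputs, these terms can indeed hold an unstable uncontrollable mode in a tube of radius $O(\varepsilon^{1/2})$, as Section IV shows. A better lower bound must therefore use more than the existence of a tube. Our observation is that a contraction metric moves trajectories *continuously*. Some trajectory is then moved approximately to its mirror image, and for this pair the quadratic terms cancel.

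This leads to three results.

- Under the smoothness and rank conditions of Assumption 1, an uncontrollable eigenvalue outside the unit disk forces an ultimate bound of order at least $\varepsilon^{1/3}$. So does the eigenvalue one, if the error set has a safety margin.
- Explicit plants without any CCM can be certified, with best ultimate bound of exact order $\varepsilon^{1/p}$ for each odd $p\ge3$. For the eigenvalue one, the lower bound needs the same margin. For an unstable eigenvalue, the construction lets the gain depend on the input, as in [2] but not in [1].
- An exact bilinear realization can have no RCCM while slightly wrong predictors give almost linear ultimate bounds.

We do not treat uncontrollable eigenvalues on the unit circle other than one.

Section II describes the setting, Section III proves the general lower bounds, and Section IV gives the examples.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|e\|_M=\sqrt{e^\top Me}$, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. We write $y=(x,u)$ for a state–input pair. Constants, including those in $O(\cdot)$, may depend on the plant, the constraint set and the ratio θ defined below. They never depend on ε or on the certificate.

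## II. Preliminaries

### A. Problem Setup

The plant is $x^+=F(x,u)$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and a compact constraint set $\mathbb Z$. We study an equilibrium, placed at the origin, which need not be the target of the controller. Put $A_0=\partial_xF(0,0)$ and $B_0=\partial_uF(0,0)$.

**Assumption 1.** The map $F$ is $C^3$, $F(0,0)=0$, and the origin is interior to $\mathbb Z$. The matrix $B_0$ has full column rank, and $[A_0\ B_0]$ has full row rank.

The first rank condition excludes redundant inputs. The second holds for every sampled flow, because $A_0$ is then invertible.

A number $a\in\mathbb C$ is an *uncontrollable eigenvalue* if $\xi A_0=a\xi$ and $\xi B_0=0$ for some nonzero complex row vector ξ.

### B. Bilinear Koopman Predictor

For observables $z(x)$, the reprojected bilinear realization of [1] is

$$\hat F(x,u)=C\Big(Az(x)+\sum_{i=1}^m u_iH_iz(x)+Bu\Big).\tag{1}$$

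Every polynomial control-affine map has this form. Indeed, let $z$ list all monomials up to its degree, let $C$ select $x$, and write the coefficients into the corresponding rows of $A$ and $H_i$.

Our lower bounds apply to arbitrary predictors. Our constructions have the form (1), but we do not claim that least squares would return them.

### C. RCCM-Based Tubes

**Definition 1.** An *$(\varepsilon,\theta)$-certificate* consists of a $C^2$ predictor $\hat F$, a smooth metric $M$ on $\mathbb R^n$ with $0\prec\alpha_1I\preceq M\preceq\alpha_2I$, a $C^1$ gain $K(x,u)$, and $\rho_c\in(0,1)$. For all $y\in\mathbb Z$ and $d\in\mathbb B_\varepsilon$, they must satisfy

$$\|F(y)-\hat F(y)\|\le\theta\varepsilon,\tag{2}$$

$$A_{\rm cl}(y)^\top M(\hat F(y)+d)\,A_{\rm cl}(y)\preceq(1-\rho_c)M(x),\tag{3}$$

where $A_{\rm cl}=\partial_x\hat F+\partial_u\hat F\,K$.

As in [1], define

$$\lambda=\sqrt{1-\rho_c},\qquad L=\max_{y\in\mathbb Z,\ d\in\mathbb B_\varepsilon}\|d\|_{M(\hat F(y)+d)},\qquad \delta_f=\frac{L}{1-\lambda},\qquad R=\frac{\delta_f}{\sqrt{\alpha_1}}.$$

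For $\theta\le1$ and $K=K(x)$, this is the RCCM assumption of [1] with the additive error set $\mathbb B_\varepsilon$. The number $R$ is the ultimate bound of [1, Corollary 1]. The constraints are tightened by at most a constant times $R+\delta_f\max_{\mathbb Z}\|KM^{-1/2}\|$.

When $K$ depends on $u$, the input along a geodesic γ is obtained from $\dot\gamma^u=K(\gamma,\gamma^u)\dot\gamma$, as in [2]. The tube estimates of [1] use only this relation.

**Remark 1.** A hyper-rectangular error set of bounded aspect ratio lies between $\mathbb B_\varepsilon$ and $\mathbb B_{\theta\varepsilon}$ for a fixed θ. Shrinking the error set does not increase $L$. Hence lower bounds that hold for every θ also cover such sets.

**Remark 2.** By compactness, a certificate survives $C^1$-small changes of $\hat F$ and uniformly small changes of $M$ and $K$, with arbitrarily small changes of ε, $\rho_c$ and $R$. Thus the lower bounds extend to $C^1$ predictors and continuous gains. If (2) is strict, a control-affine predictor can be made polynomial without changing ε.

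If the plant has an uncontrollable eigenvalue with $|a|\ge1$, it has no CCM. Indeed, (3) with $\hat F=F$, $y=0$ and $d=0$ would make $A_0+B_0K(0,0)$ Schur stable.

## III. Main Results

### A. Estimates for an Arbitrary Certificate

We first record two estimates that need no information on the derivatives of $\hat F$.

**Lemma 1.** Under Assumption 1, there are $r_0,C_0>0$ with $\mathbb B_{r_0}\subset\mathbb Z$ such that, for small ε, every $(\varepsilon,\theta)$-certificate satisfies $R\ge\varepsilon$ and

$$\|e\|_{M(x)}\le (L/\varepsilon)\|e\|\qquad(x\in\mathbb B_{r_0},\ e\in\mathbb R^n),\tag{4}$$

$$\|y-y'\|\le C_0\big(\|x-x'\|+\|\hat F(y)-\hat F(y')\|+\varepsilon\big)\qquad(y,y'\in\mathbb B_{r_0}).\tag{5}$$

*Proof.* By the row rank condition, $F$ has a continuous right inverse $\sigma:\mathbb B_{2r_0}\to\mathbb Z$ for small $r_0$. Let $\|x\|\le r_0$, $\|d\|=\varepsilon$ and $(1+\theta)\varepsilon\le r_0$. The map

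$$q\mapsto x-d+(F-\hat F)(\sigma(q))$$

sends the ball of radius $\theta\varepsilon$ about $x-d$ into itself. By Brouwer's theorem it has a fixed point $q$, and then $\hat F(\sigma(q))+d=x$. Hence $\|d\|_{M(x)}\le L$, which proves (4). It follows that $\sqrt{\alpha_1}\le L/\varepsilon$, so $R\ge\varepsilon$.

By the column rank condition, $y\mapsto(x,F(y))$ is bi-Lipschitz near the origin. Combining this with (2) gives (5). ∎

### B. Transport of Trajectories

Fix a horizon $N$. Let $\mathcal T$ be the compact set of sequences $\mathbf y=(y_0,\dots,y_N)$ in $\mathbb B_{r_0/2}$ with $x_{t+1}=\hat F(y_t)$ for $t<N$. Following the path construction of [2], we displace the initial state and let the differential feedback move the rest of the trajectory.

**Proposition 1.** In the setting of Lemma 1, let $e\in\mathbb R^n$ be a unit vector, let $2C_0\varepsilon\le s<r_0/2$, and put

$$\ell=\frac{\varepsilon s}{4C_0R}.\tag{6}$$

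There are continuous maps $D_t=(D_t^x,D_t^u):\mathcal T\to\mathbb B_s$, $0\le t\le N$, such that $D_0^x=\ell e$ and $\mathbf y+D(\mathbf y)$ is a trajectory of $\hat F$ for every $\mathbf y\in\mathcal T$.

*Proof.* Starting from $\mathbf y$, solve the following differential equation in a parameter $\tau\in[0,\ell]$:

$$\dot x_0=e,\qquad \dot u_t=K(y_t)\dot x_t,\qquad \dot x_{t+1}=A_{\rm cl}(y_t)\dot x_t .$$

Its right-hand side is locally Lipschitz, and it preserves the relations $x_{t+1}=\hat F(y_t)$. Define also $x_{N+1}=\hat F(y_N)$.

As long as all $y_t$ lie in $\mathbb B_{r_0}$, (3) with $d=0$ and (4) give

$$\sqrt{\alpha_1}\,\|\dot x_t\|\le\|\dot x_t\|_{M(x_t)}\le\|e\|_{M(x_0)}\le L/\varepsilon\qquad(t\le N+1).$$

Each state therefore moves by at most $R\ell/\varepsilon$. By (5), each $y_t$ moves by at most $C_0(2R\ell/\varepsilon+\varepsilon)\le s$. The solution thus stays in the interior of $\mathbb B_{r_0}$ and exists on $[0,\ell]$. Let $D$ be its total displacement, which depends continuously on the initial value. ∎

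### C. Unstable Uncontrollable Modes

We can now prove the main lower bound.

**Theorem 1.** Suppose that Assumption 1 holds and that there is an uncontrollable eigenvalue $a$ with $|a|>1$. For each $\theta>0$ there are $c,\varepsilon_0>0$ such that every $(\varepsilon,\theta)$-certificate with $\varepsilon\le\varepsilon_0$ satisfies

$$R\ge c\,\varepsilon^{1/3}.$$

*Proof.* Let ξ be the row vector associated with $a$, and choose a real unit vector $e$ with $\xi e\ne0$. Let $\Pi_+$ be the spectral projection of $A_0$ for the eigenvalues of modulus greater than one, and put $\Pi_-=I-\Pi_+$. Fix $\beta>1$ such that $\beta^3$ is smaller than all these moduli.

Put $s=\varepsilon^{1/3}$, and let $N$ be the least integer with $|a|^{-N}\le s^2$. Then

$$\beta^Ns\le|a|^{N/3}s=O(s^{1/3}).\tag{7}$$

*Step 1: a linear boundary value problem.* Given $p_\pm$ in the range of $\Pi_\pm$, consider

$$x_{t+1}=A_0x_t+b_t\quad(t<N),\qquad \Pi_-x_0=p_-,\qquad \Pi_+x_N=p_+.\tag{8}$$

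Let $A_+$ be the restriction of $A_0$ to the range of $\Pi_+$. The unique solution of (8) is

$$x_t=A_0^tp_-+\sum_{j<t}A_0^{t-1-j}\Pi_-b_j+A_+^{t-N}p_+-\sum_{j=t}^{N-1}A_+^{t-1-j}\Pi_+b_j .$$

Both β and $\beta^2$ strictly separate the two parts of the spectrum. Summing geometric series gives a constant $C_1$, independent of $N$, such that for $\omega\in\{\beta,\beta^2\}$,

$$\|p_\pm\|\le h,\quad\|b_t\|\le\omega^th\ \ \text{for all }t\quad\Longrightarrow\quad\|x_t\|\le C_1\omega^th\ \ \text{for all }t.\tag{9}$$

*Step 2: a trajectory that is transported to its mirror image.* Take $D$ from Proposition 1. By Tietze's theorem and radial projection, extend each $D_t$ to a continuous map from all sequences into $\mathbb B_s$. Put $\nu(y)=\hat F(y)-A_0x-B_0u$. By (2),

$$\nu(y)=O(\|y\|^2+\varepsilon)\quad\text{on }\mathbb B_{r_0}.\tag{10}$$

Let $\mathcal Y$ be the compact convex set of sequences with $\|y_t\|\le C_2\beta^ts$, where $C_2$ is fixed below. For $\mathbf y\in\mathcal Y$, define $\tilde{\mathbf y}$ as follows. Set $\tilde u_t=-\frac12D_t^u(\mathbf y)$, and let $\tilde x$ solve (8) with

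$$b_t=B_0\tilde u_t+\nu(y_t),\qquad p_-=-\tfrac12\Pi_-D_0^x(\mathbf y),\qquad p_+=-\tfrac12\Pi_+D_N^x(\mathbf y).$$

By (9), we can fix $C_2$ so that the bounds $\|\nu(y_t)\|\le\beta^ts$ imply $\tilde{\mathbf y}\in\mathcal Y$. By (7) and (10), these bounds hold on $\mathcal Y$ for small ε, and all $y_t$ then lie in $\mathbb B_{r_0/2}$.

Brouwer's theorem gives a fixed point $\mathbf y=\tilde{\mathbf y}$. It satisfies $x_{t+1}=\hat F(y_t)$, so it belongs to $\mathcal T$. Hence $\mathbf y'=\mathbf y+D(\mathbf y)$ is also a trajectory of $\hat F$.

By construction, the midpoint $\mu_t=(y_t+y_t')/2$ has zero input component. Its state component solves (8) with $p_\pm=0$ and

$$b_t=\tfrac12\big(\nu(y_t)+\nu(y_t')\big)=O(\beta^{2t}s^2).$$

Therefore (9) yields

$$\mu_t=O(\beta^{2t}s^2).\tag{11}$$

*Step 3: cancellation of the quadratic terms.* Expanding the plant about the midpoint gives

$$F(y_t')-F(y_t)=\partial_yF(\mu_t)D_t+O(\|D_t\|^3).$$

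Using (2), (11) and $\|D_t\|\le s$, we obtain

$$D_{t+1}^x=A_0D_t^x+B_0D_t^u+O(\beta^{2t}s^3).$$

Multiplication by ξ removes the input, so

$$\xi D_{t+1}^x=a\,\xi D_t^x+O(\beta^{2t}s^3).\tag{12}$$

Solving backward from $t=N$, and using $\beta^2<|a|$, gives

$$\ell\,|\xi e|\le|a|^{-N}\|\xi\|s+O(s^3)\sum_{t\ge0}(\beta^2/|a|)^t=O(\varepsilon).$$

Substituting (6) proves $R\ge cs$. ∎

Theorem 1 leaves a gap in the possible scalings of the ultimate bound. Let $R^*(\varepsilon)$ be the infimum of $R$ over all $(\varepsilon,1)$-certificates, with $R^*=\infty$ if there are none.

**Corollary 1.** Suppose that Assumption 1 holds, that no uncontrollable eigenvalue lies on the unit circle, and that $\mathbb Z$ is a sufficiently small neighborhood of the origin. If $(A_0,B_0)$ is stabilizable, then $R^*(\varepsilon)=\Theta(\varepsilon)$ as $\varepsilon\to0$. Otherwise, $R^*(\varepsilon)\ge c\,\varepsilon^{1/3}$ for small ε.

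*Proof.* In the first case, take $\hat F=F$, a constant stabilizing gain, and a constant Lyapunov matrix $M$. By continuity, (3) holds on a small $\mathbb Z$ for every $d$. Hence $R=O(\varepsilon)$, while Lemma 1 gives $R^*\ge\varepsilon$. The second case is Theorem 1. ∎

### D. Uncontrollable Integrators

For $a=1$, the last series in the proof of Theorem 1 diverges. We therefore transport equilibria instead of trajectories. We use the Borsuk–Ulam theorem, which states that every continuous odd map $S^k\to\mathbb R^k$ has a zero. The extension of odd maps over successive hemispheres in Step 3 is standard [13].

**Theorem 2.** Suppose that Assumption 1 holds, that $1$ is an uncontrollable eigenvalue, and that

$$\theta\le\theta_0:=\frac1{8(n+m+1)}.$$

Then there are $c,\varepsilon_0>0$ such that every $(\varepsilon,\theta)$-certificate with $\varepsilon\le\varepsilon_0$ satisfies $R\ge c\,\varepsilon^{1/3}$.

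*Proof.* Put $G(y)=x-F(y)$, $\hat G(y)=x-\hat F(y)$ and $\kappa=2\theta_0\varepsilon$.

*Step 1: an even model of $G$.* The derivative of $G$ at the origin has rank $q<n$. Rotate the coordinates of the target space so that its range is spanned by the first $q$ axes. By the inverse function theorem, there are local $C^3$ coordinates $(v,w)\in\mathbb R^k\times\mathbb R^q$, with $k=n+m-q$, in which

$$G(v,w)=(w,\varphi(v,w)),\qquad \varphi(v,w)=Q(v)+O\big(\|w\|\,\|(v,w)\|+\|v\|^3\big).$$

Here $Q$ is a homogeneous quadratic map. Put $G_0(v,w)=(w,Q(v))$ and $s=c_1\varepsilon^{1/3}$.

If $\|\hat G\|\le\varepsilon$ or $\|G_0\|\le\varepsilon$ at a point, then $\|w\|\le2\varepsilon$ there. Hence, for small $c_1$ and ε,

$$\|(v,w)\|\le s,\quad\min\{\|\hat G\|,\|G_0\|\}\le\varepsilon\quad\Longrightarrow\quad\|\hat G-G_0\|\le\kappa.\tag{13}$$

Fix $b=(0,b')\in\mathbb R^q\times\mathbb R^{n-q}$ with $\|b\|=\varepsilon/2$. The choice of $\theta_0$ ensures that

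$$(2k+1)\kappa<\varepsilon/2.\tag{14}$$

*Step 2: transport of equilibria.* If $\|\hat G(y)\|\le\varepsilon$, then $x=\hat F(y)+d$ with $d=\hat G(y)\in\mathbb B_\varepsilon$. By (3), $A_{\rm cl}(y)$ is then a λ-contraction in the norm of $M(x)$.

From such a point $y(0)$, solve

$$\dot x=(I-A_{\rm cl}(y))^{-1}\big(b-\hat G(y(0))\big),\qquad \dot u=K(y)\dot x,\qquad\tau\in[0,1].$$

Along the solution, $\hat G$ moves on the segment from $\hat G(y(0))$ to $b$, so it remains in $\mathbb B_\varepsilon$. While the solution lies in $\mathbb B_{r_0}$, (4) gives $\|\dot x\|\le2R$. By (5) and $R\ge\varepsilon$, its displacement in the coordinates $(v,w)$ is at most $C_3R$ for a constant $C_3$.

Suppose, for a contradiction, that $(k+1)C_3R\le s$. Then each such solution that starts within distance $kC_3R$ of the origin exists on $[0,1]$ and stays within distance $s$. Its endpoint $\pi(y(0))$ depends continuously on $y(0)$ and satisfies $\hat G=b$.

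*Step 3: construction of an odd map.* For $0\le j\le k$, define

$$\Omega_j=\{(v,w):\ \|(v,w)\|\le(j+1)C_3R,\ \ \|G_0(v,w)-b\|\le(2j+1)\kappa\}.$$

These sets are invariant under $\iota(v,w)=(-v,w)$, and $\pi(0)\in\Omega_0$. We claim that the inclusion $\Omega_j\to\Omega_{j+1}$ is null-homotopic for $j<k$.

On $\Omega_j$, (13) gives $\|\hat G-b\|\le(2j+2)\kappa$. By (14), Step 2 applies. The distance $\|\hat G-b\|$ does not increase along the solution, so by (13) the solution stays in $\Omega_{j+1}$. This is a homotopy from the inclusion to π.

Next, put $h_\tau(v,w)=(\tau v,\tau^2w)$ for $\tau\in[0,1]$. Since $G_0\circ h_\tau=\tau^2G_0$, (13) and (14) give $\|\hat G\circ h_\tau\|\le\varepsilon$ on $\Omega_j$. Hence $\pi\circ h_\tau$ is defined on $\Omega_j$ and takes values in $\Omega_{j+1}$. It joins π to the constant map $\pi(0)$, which proves the claim.

Define $f_0:S^0\to\Omega_0$ by $f_0(1)=\pi(0)$ and $f_0(-1)=\iota\pi(0)$. Suppose that $f_j:S^j\to\Omega_j$ is continuous and satisfies $f_j(-p)=\iota f_j(p)$. By the claim, it extends over the upper hemisphere of $S^{j+1}$ with values in $\Omega_{j+1}$. The symmetry then defines $f_{j+1}$ on the lower hemisphere.

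The $v$-component of $f_k$ is a continuous odd map $S^k\to\mathbb R^k$, so it vanishes somewhere. At that point $G_0=(w,0)$, and thus $\|G_0-b\|\ge\varepsilon/2$. This contradicts (14) and the definition of $\Omega_k$. Therefore $R>s/((k+1)C_3)$. ∎

## IV. Examples

We first consider the control-affine plants

$$x_1^+=ax_1+\phi(x_2),\qquad x_2^+=u,\tag{15}$$

with $a\ge1$, $x_1\in\mathbb R$, $x_2,u\in\mathbb R^m$ and $\mathbb Z=[-1,1]^{1+2m}$. The function φ is $C^3$ and vanishes at zero together with its gradient. These plants satisfy Assumption 1 and have the uncontrollable eigenvalue $a$, so they have no CCM. The cubic case is a discrete-time relative of the examples in [14].

**Proposition 2.** Consider (15), with $\theta\le\theta_0$ if $a=1$. Let $Q$ be a quadratic form and let $p\ge3$. For small ε, every $(\varepsilon,\theta)$-certificate satisfies

- $R\ge c\,\varepsilon^{1/p}$ if $\phi(x_2)=Q(x_2)+O(\|x_2\|^p)$;
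- $R\ge c$ if $\phi=Q$.

*Proof.* Put $s=c_1\varepsilon^{1/p}$ in the first case and $s=c_1$ in the second, with $c_1$ small.

For $a=1$, use the coordinates $v=x$ and $w=x_2-u$ in the proof of Theorem 2. On the ball of radius $s$, the difference $G-G_0$ is $O(c_1^p\varepsilon)$ or zero, respectively. Thus (13) holds, and the remaining steps are unchanged.

For $a>1$, follow the proof of Theorem 1 with $\beta=1$ and with $N$ such that $a^{-N}\le\varepsilon$. Estimate (9) remains valid, because $A_0=\operatorname{diag}(a,0)$ has no eigenvalue on the unit circle. Step 2 applies because $s$ is small.

The midpoint has zero inputs and zero initial $x_2$-component. By (2), its $x_2$-component is $O(\varepsilon)$ at all times. Since $Q$ is even, the values of φ along the two trajectories differ by $O(\varepsilon)$. Hence (12) holds with remainder $O(\varepsilon)$. This gives $\ell=O(\varepsilon)$, and so $R\ge cs$. ∎

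### A. Attaining the Lower Bounds

**Theorem 3.** Consider (15) with $m=1$ and $\phi(x_2)=x_2^p$, where $p\ge3$ is odd. For each $\theta>0$ and all small ε, there is an $(\varepsilon,\theta)$-certificate with a predictor of the form (1) such that

$$R+\delta_f\max_{\mathbb Z}\|KM^{-1/2}\|=O(\varepsilon^{1/p}).$$

For $a=1$, both $M$ and $K$ are constant. For $a>1$, the gain depends on $(x,u)$.

*Proof.* Put $s=(\theta\varepsilon)^{1/p}$, and replace φ in (15) by

$$\hat\phi(v)=v^p+s^p\tanh(v/s).$$

Then (2) holds strictly. By Remark 2, it suffices to certify this predictor.

Its slope is $g(v)=s^{p-1}g_1(v/s)$, where $g_1(t)=pt^{p-1}+\operatorname{sech}^2t$. The function $g_1$ is bounded below by some $c_2>0$, and $g_1'/g_1$ is bounded. Therefore

$$g\ge c_2s^{p-1},\qquad \frac{g(v+d)}{g(v)}=1+O(\varepsilon/s)\quad\text{for }|d|\le\varepsilon.\tag{16}$$

Moreover, $g\le p+1$ on $[-1,1]$. Below, $e$ is a tangent vector and $e^+=A_{\rm cl}e$.

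*The case $a=1$.* Put $k=1/(2p+2)$ and $Ke=-ke_1$. Define $\|e\|_M=\|\zeta\|$, where $\zeta=(e_1,\ e_1+e_2/k)$. With $\eta=kg(x_2)\le1/2$,

$$\zeta_1^+=\zeta_1+\eta(\zeta_2-\zeta_1),\qquad\zeta_2^+=\eta(\zeta_2-\zeta_1).$$

Expanding the squares gives

$$\|\zeta^+\|^2-\|\zeta\|^2=-\eta\zeta_1^2-(1-\eta)\zeta_2^2-\eta(1-2\eta)(\zeta_2-\zeta_1)^2\le-\eta\|\zeta\|^2.$$

Thus (3) holds with $\rho_c=kc_2s^{p-1}$. Since $M$ and $K$ do not depend on ε, both terms in the claim are $O(\varepsilon/s^{p-1})=O(s)$.

*The case $a>1$.* Put

$$\zeta_1=e_1,\qquad\zeta_2=ae_1+g(x_2)e_2,\qquad\|e\|_{M(x)}^2=\zeta_1^2+9\zeta_2^2,\qquad Ke=-\frac{a\zeta_2}{g(u)}.$$

To make $M$ bounded on $\mathbb R^2$, replace $x_2$ in its definition by a smooth bounded function that equals $x_2$ on $[-2,2]$. By (16),

$$\zeta_1^+=\zeta_2,\qquad\zeta_2^+=a\Big(1-\frac{g(u+d_2)}{g(u)}\Big)\zeta_2=O(\varepsilon/s)\,\zeta_2.$$

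For small ε, (3) therefore holds with $\lambda=1/2$, and $L=O(\varepsilon)$. Both $\|e\|$ and $|Ke|$ are $O(s^{1-p})\|e\|_M$. The two terms in the claim are again $O(\varepsilon/s^{p-1})=O(s)$. ∎

With $p=3$, this shows that the exponent in Theorems 1 and 2 cannot be improved. For $a>1$, no $C^1$ feedback makes the origin a stable equilibrium of the plant. Nevertheless, a predictor with a small fictitious slope gives valid tubes, and their radii and constraint tightenings tend to zero.

### B. Tubes That No Contraction Metric Certifies

**Proposition 3.** Consider (15) with $m=2$ and $\phi(v)=v_1v_2$, subject to additive disturbances in $\mathbb B_\varepsilon$. For small ε, there is a feedback that keeps the state and input within $O(\varepsilon^{1/2})$ of every nominal trajectory in $\mathbb Z$ with the same initial state.

*Proof.* Let $(\bar x,\bar u)$ be the nominal pair, and put

$$\psi=a(x_1-\bar x_1)+\phi(x_2)-\phi(\bar x_2).$$

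Choose $h=(t,\pm t)$ with $\phi(h)=-a\psi$. We have

$$\phi(\bar u+h)+\phi(\bar u-h)=2\phi(\bar u)+2\phi(h).$$

By the intermediate value theorem, some $u$ on the segment between $\bar u-h$ and $\bar u+h$ satisfies $\phi(u)=\phi(\bar u)-a\psi$. Apply this input, for which $\|u-\bar u\|\le\sqrt{2a|\psi|}$.

For a disturbance $(d_1,d_2)$, and as long as $|\psi|\le1$,

$$x_1^+-\bar x_1^+=\psi+d_1,\qquad x_2^+-\bar x_2^+=u-\bar u+d_2,$$

$$\psi^+=ad_1+\phi(u+d_2)-\phi(u)=O(\varepsilon).$$

Initially $\psi=0$, so the claim follows by induction. ∎

For the same plant, Proposition 2 gives $R\ge c$ for every certificate with small ε, subject to $\theta\le\theta_0$ when $a=1$. The limitation therefore comes from the contraction metric, and no choice of observables removes it. For $a=1$, this plant is, up to scaling and linear feedback, the Euler discretization of the angular velocity equations of a rigid body with two torques, in the reduced form of [10].

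### C. An Exact Bilinear Realization Without a Metric

A wrong predictor can also help when there is no unstable mode. The following example uses a pair of matrices due to Ando and Shih [15]. Assumption 1 is not imposed here.

**Proposition 4.** Consider

$$x^+=A(u)x,\qquad A(u)=0.71\begin{bmatrix}u_1&u_2\\u_1&-u_2\end{bmatrix},\qquad \|x\|_\infty\le1,\quad|u_1|+|u_2|\le1.$$

The exact model admits no certificate. For small ε, however, some predictor of the form (1) has an $(\varepsilon,1)$-certificate with $K=0$ and $R=O(\varepsilon^{49/50})$.

*Proof.* For the exact model, $A_{\rm cl}=A(u)$ at $x=0$, whatever the gain. Apply (3) at $x=d=0$ to the vector $(1,0)$ with $u=(1,0)$, and to the vector $(0,1)$ with $u=(0,1)$. Adding the two inequalities and using the parallelogram law for $M(0)$ gives $2(0.71)^2\le1-\rho_c$, which is false.

Now put $\eta=\varepsilon/0.03$. Let χ be a smooth odd function with $0.99\le\chi'\le1$, whose slope is $0.99$ on $[0,\eta]$ and $1$ on $[2\eta,\infty)$. Define $\hat F=A(u)\chi(x)$, with χ applied componentwise.

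We have $\|A(u)\|\le1.0041$, $\|A(u)\|_\infty\le0.71$ and $|\chi(t)-t|\le0.02\eta$. Hence (2) holds strictly, and

$$\|\hat F(x,u)+d\|_\infty\le0.74\max\{\|x\|_\infty,\eta\}.$$

Take $M=w^2I$, where

$$w(x)=\min\big\{1,\max\{\|x\|_\infty,\,0.74\eta\}\big\}^{1/50}.$$

If $\|x\|_\infty\le\eta$, the weight $w$ does not increase in one step, and the contraction factor is at most $0.99\cdot1.0041<0.999$. Otherwise the factor is at most $0.74^{1/50}\cdot1.0041<0.999$.

Finally, $L\le\varepsilon$ and $\sqrt{\alpha_1}=(0.74\eta)^{1/50}$. Smoothing $w$ and applying Remark 2 completes the proof. ∎

## V. Conclusion

A contraction metric for a learned predictor can give arbitrarily thin tubes for a plant that has no such metric. Under Assumption 1, however, an unstable uncontrollable mode forces an ultimate bound of order at least $\varepsilon^{1/3}$. The same holds for an uncontrollable integrator when the error set has the stated margin. Cubic plants attain this order, while the purely quadratic plants of Section IV cannot be certified with vanishing tubes.

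Three questions remain open. The first is whether the margin in Theorem 2 can be removed. The second is whether the cube-root bound holds for the other eigenvalues on the unit circle. The third is whether a strictly unstable uncontrollable mode can be certified with vanishing tubes by a gain that depends only on the state.
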